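\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{pre}{Preliminary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\std}{std}
\DeclareMathOperator{\lk}{lk}
\DeclareMathOperator{\st}{st}

\begin{document}
\title{An Upper Bound Theorem for the Polytopes of Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A ReLU network cuts its input space into polytopes. Earlier studies measure their shape by the average number of facets. We bound the average number of faces of every dimension $k$, for networks in general position with $d$ inputs and $L$ hidden layers. The bound is explicit and independent of the widths. For $d\ge3$ and $k<d$ it equals $C_{d,k}L^J+O(L^{J-1})$, where $J=\min\{d-k,\lfloor(d-1)/2\rfloor\}$, and we construct networks showing that both the exponent and the constant are optimal. For $d=3,4,5$ the bound is exact at every depth. For example, with five inputs the supremum of the average number of vertices is $80,132,204,288,\dots$ for $L=2,3,4,5,\dots$, and grows like $\frac{36}{5}L^2$. The proof removes one layer at a time by means of standard monomials, and controls the effect of each layer through the hard Lefschetz theorem.
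\end{abstract}

\noindent\textbf{\emph{Impact Statement}}---This work determines how complicated the average polytope of a ReLU network can be, from its facets down to its vertices. Width alone cannot make it arbitrarily complicated. Depth can, at a polynomial rate that we identify exactly. This also corrects depth-independent bounds in the literature.

\section{Introduction}

The activation patterns of a ReLU network divide the input space into convex regions, on each of which the network is affine. As in \cite{fan}, we call these regions polytopes, whether or not they are bounded. Their number is a standard measure of expressive power \cite{montufar,hanin}. Two examples show that their shape matters as well. An algorithm that walks from region to region must find the facets of every region it visits \cite{gaines}. An algorithm that computes the topology of a decision boundary starts from the vertices and builds the faces above them \cite{masden}.

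Fan et al.\ \cite{fan} asked how complicated the average polytope is. They bounded the average number of facets by $2d+O(1/n)$ for one hidden layer of width $n$, and by $4$ for $d=2$. For deep networks with zero biases they stated the bound $3d-2+O(1/n)$. Gaines and Bi \cite{gaines} later stated the bound $2d$ for almost all networks of any depth.

This picture has two gaps. First, the zero set of a deep neuron is bent, and we shall see that the two depth-independent claims for general $d$ fail. Second, even a correct facet bound says little about the other faces. A simple $5$-polytope with $F$ facets can have on the order of $F^2$ vertices, and the average of $F$ does not control the average of $F^2$. How many faces of each dimension can the average polytope have?

Let $M_k(d,L)$ be the supremum of the average number of $k$-dimensional faces, over networks in general position with $d$ inputs and $L$ hidden layers of arbitrary widths. For $d\ge3$ and $0\le k<d$ we prove
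\[
M_k(d,L)=C_{d,k}L^{J}+O(L^{J-1}),\qquad J=\min\Big\{d-k,\Big\lfloor\frac{d-1}{2}\Big\rfloor\Big\},
\]
with an explicit constant $C_{d,k}>0$. We make three contributions.

$\bullet$ We prove a width-independent upper bound on $M_k(d,L)$ for all $d$, $k$ and $L$. Skip connections are allowed (Theorem~\ref{thm:upper}).

$\bullet$ We construct fully-connected networks that match the leading term of this bound in every dimension, on open sets of parameters (Theorem~\ref{thm:growth}).

$\bullet$ We determine $M_k(d,L)$ exactly for $d=3,4,5$ (Theorem~\ref{thm:exact}). Dimension five is the first in which the answer is not linear in the depth.

\section{Related Work}

\textbf{Shapes of linear regions.} One hidden layer gives a hyperplane arrangement. Its cells have on average no more faces than a cube \cite{varchenko,fukuda}, which is the case $L=1$ of our bound. Transversality for deep networks was developed in \cite{grigsby}, and \cite{masden} showed that the dual of the resulting complex is cubical. The closest works to ours are \cite{fan,gaines}. The proof of \cite[Theorem 10]{fan} treats all zero sets as hyperplanes. The proof of \cite[Theorem 3.4]{gaines} applies its induction hypothesis to the complex on a bent zero set, where the hypothesis can fail. For instance, the surface $\sum_{i=1}^3\operatorname{dist}(x_i,2\mathbb Z)=3/2$ is tiled by hexagons, while the hypothesis allows only four sides on average.

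\textbf{Face enumeration and shattering.} We use Stanley's face rings \cite{stanley} and the hard Lefschetz theorem \cite{mcmullen,fleming}. Applying the latter to subcomplexes is an idea of Kalai \cite{kalai}. Our removal of a layer is modeled on Haussler's shifting argument for one-inclusion graphs \cite{haussler}. We carry it out with standard monomials \cite{anstee}, using a filtration like that of Varchenko and Gelfand \cite{vg}. The new step is Lemma~\ref{lem:layer}, which makes this operation compatible with face rings.

\textbf{Extremal constructions.} Folding by sawtooth functions comes from \cite{montufar,telgarsky}. Our polytopes are sections of deformed products \cite{amenta}. We also adapt Gale's use of squared polynomials \cite{gale} and Shemer's sewing \cite{shemer}. The exponent $\lfloor(d-1)/2\rfloor$ is familiar from neighborly cubical spheres and polytopes \cite{bbc,joswig}.

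\section{Preliminaries}

We write $f_k(P)$ for the number of $k$-dimensional faces of $P$, so the ``faces'' of \cite{fan} are counted by $f_{d-1}$. Inequalities between power series in $t$ are coefficientwise. In estimates in terms of $L$, implied constants depend only on $d$. The input space is $\R^d$; a bounding box is treated in Remark 1.

\begin{pre}[Nondegenerate systems]\label{pre:sys}\normalfont
Consider finitely many affine inequalities $g_i\ge0$ with solution set $P\ne\emptyset$. The system is \emph{nondegenerate} if, at each point of $P$, the functions that vanish have linearly independent gradients. Then $P$ is a full-dimensional simple polyhedron. Its faces of codimension $j$ correspond to the $j$-element sets of the simplicial complex
\[
\Delta(P)=\{\sigma:\text{ the } g_i,\ i\in\sigma,\text{ have a common zero in }P\}.
\]
If $P$ is also bounded, small changes of the coefficients preserve its combinatorial type.

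In any system, a \emph{witness} for $\sigma$ is a point where the $g_i$ with $i\in\sigma$ vanish and have independent gradients, and all other $g_i$ are positive. Having a witness is stable under small changes of the coefficients. For generic constant terms, a system is either infeasible or nondegenerate.
\end{pre}

\begin{definition}[Polytopes of a network]\normalfont
The pre-activation $z_i$ of a hidden neuron is an affine function of the input and of the outputs of earlier layers. For a vector $s$ of signs $\pm1$, one for each hidden neuron, put
\[
P_s=\{x\in\R^d:\ s_iz_i(x)\ge0\text{ for all }i\}.
\]
Freezing each ReLU in the state given by $s$ turns $z_i$ into an affine function $z_i^s$, which depends only on the signs in earlier layers. By induction on the layers, $P_s$ is defined by the system $s_iz_i^s\ge0$, and $z_i=z_i^s$ on $P_s$. The network is in \emph{general position} if each of these systems is infeasible or nondegenerate. Its \emph{polytopes} are the nonempty $P_s$.
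\end{definition}

General position holds for all weights and almost all biases. Indeed, the gradients of the $z_i^s$ do not depend on the biases, and their constant terms are a unitriangular function of the biases. General position is preserved when the last layer is removed.

\begin{pre}[Face rings]\label{pre:ring}\normalfont
Let $\Gamma$ be a simplicial complex whose vertices $i$ carry vectors $w_i\in\R^d$. Its face ring $\R[\Gamma]$ is the polynomial ring in variables $X_i$ modulo the monomials $X^\sigma=\prod_{i\in\sigma}X_i$ with $\sigma\notin\Gamma$. The \emph{void} complex, which does not even contain $\emptyset$, has face ring $0$. For a subspace $W\subseteq\R^d$ put
\[
A(\Gamma,W)=\R[\Gamma]/(\theta_v:v\in W),\qquad \theta_v=\sum_i\langle w_i,v\rangle X_i,
\]
and let $H(\Gamma,W)$ be its Hilbert series. For us $w_i$ is always the gradient of the $i$th inequality; its sign does not affect $H$.

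Let $P$ be given by a nondegenerate system on a translate of $W$, with $\dim W=m$, and put $h(P)=H(\Delta(P),W)=\sum_ih_it^i$. We use two known facts.

(F1) The degree of $h(P)$ is at most $m$, and $f_k(P)\le\sum_i\binom{m-i}{k}h_i$. If $P$ is bounded, equality holds and $h(P)$ is the usual $h$-polynomial, which is multiplicative under products \cite{stanley,ziegler}.

(F2) If $P$ is bounded, then $A=A(\Delta(P),W)$ has an element $\omega$ of degree one such that $\omega^{m-2i}:A_i\to A_{m-i}$ is bijective for all $i\le m/2$ \cite{mcmullen,fleming}.

To see (F1) for unbounded $P$, write $P=P'\times\R^{m-r}$ with $P'$ pointed. Then $\Delta(P)$ is the boundary of a simplicial $r$-polytope, possibly with one vertex deleted. It is shellable, hence Cohen--Macaulay, and the $\theta_v$ span a linear system of parameters. So $P$ has $\sum_i\binom{r-i}{j-i}h_i\le\sum_i\binom{m-i}{j-i}h_i$ faces of codimension $j$.
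\end{pre}

\section{Construction of Networks with Many Faces}

We first show how to make almost all polytopes of a network look alike. We then choose their common shape.

\subsection{Replicating One Polytope}

\begin{definition}[Admissible systems]\normalfont
Let $L\ge2$ and $m<d$. Consider a feasible system on $\R^m$ made of \emph{pairs} $g_i\ge0$, $g_i'\ge0$, distributed over levels $1,\dots,L-1$. Let $m_l$ be the rank of the gradients occurring at levels below $l$. The system is \emph{$(d,L)$-admissible} if $m_L=m$ and, for each $l<L$:

(i) level $l$ has exactly $d-m_l$ pairs;

(ii) for each of them, $\alpha_i=g_i+g_i'$ is positive on the polyhedron defined by the levels below $l$.
\end{definition}

By Farkas' lemma, (ii) says that $\alpha_i$ is a positive constant plus a nonnegative combination of the functions at lower levels. Hence the solution set is bounded, and admissibility survives small changes of the constant terms that keep the system feasible.

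\begin{lem}[Replication]\label{lem:rep}
Let $Q\subset\R^m$ be given by a nondegenerate $(d,L)$-admissible system, and let $\eta>0$. There is a fully-connected architecture with $d$ inputs and $L$ hidden layers, and a nonempty open set of its parameters, for which at least a fraction $1-\eta$ of the nonempty $P_s$ are combinatorially equivalent to $Q\times[0,1]^{d-m}$. In particular,
\[
M_k(d,L)\ge f_k\big(Q\times[0,1]^{d-m}\big).
\]
\end{lem}

\begin{proof}
\emph{The network.} At each level $l$, choose $m_{l+1}-m_l$ pairs, called \emph{free}, so that all functions at levels up to $l$ are affine functions of the free $g_i$ at these levels. This is possible because $g_i'=\alpha_i-g_i$. Use the free $g_i$ as coordinates on $\R^m$. Add a level $L$ with $d-m$ new indices $i$, for which $\alpha_i=1$.

For each index $i$ at level $l$, layer $l$ will produce two nonnegative functions $u_i,u_i'$ on $\R^d$. Let $\hat\alpha_i>0$ be the Farkas expression of $\alpha_i$, with $u_j,u_j'$ in place of $g_j,g_j'$. Let $\hat c$ be the vector of the $u_j$ with $j$ free. Each index $i$ receives an input $y_i$. At level $1$ these inputs are the $d$ coordinates of $x$. At level $l>1$, match the $d-m_l$ indices $i$ with the $d-m_l$ non-free indices $j$ of level $l-1$, and put $y_i=u_j-g_j(\hat c)$.

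Layer $l$ contains the family of neurons $\relu(y_i/\varepsilon-\nu\hat\alpha_i)$, $\nu=0,\dots,2n$. Define $u_i$ as their combination with coefficients $1,-2,2,\dots,-2,1$, and put $u_i'=\hat\alpha_i-u_i$. Thus $u_i$ is a sawtooth with values in $[0,\hat\alpha_i]$. In the last layer use $n'$ in place of $n$.

The first layer also contains the $2d$ barrier neurons $\relu(\pm x_r-1)$. Let $\rho$ be their sum, and subtract $\rho$ from every pre-activation in the last layer. The values $\rho$ and $u_j$ are passed through the intermediate layers by the neurons $\relu(\rho+1)$ and $\relu(u_j+1)$, which are always active. So no skip connection is needed.

\emph{Good polytopes.} Call a sign vector \emph{good} if the barrier neurons are negative, the passing neurons are positive, and each family reads $+\cdots+-\cdots-$ with both signs present. If $D$ is the number of pairs, there are $(2n)^D(2n')^{d-m}$ good sign vectors. Freeze one of them. Then
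\[
y_i=\varepsilon(\nu_i\hat\alpha_i\pm u_i)
\]
for fixed even integers $\nu_i$ and fixed signs. At level $1$, these equations show that the affine map $x\mapsto(u_i)_i$ is injective. At higher levels they read $u_j-g_j(\hat c)=\varepsilon(\nu_i\hat\alpha_i\pm u_i)$, with one equation for each non-free $j$ below level $L$.

For small $\varepsilon$, the latter equations can be solved for these $u_j$. Hence $\hat c$ and the $u_i$ of level $L$ form affine coordinates on $\R^d$. In these coordinates $u_j\to g_j(\hat c)$ and $u_j'\to g_j'(\hat c)$ coefficientwise as $\varepsilon\to0$, for all $j$ below level $L$.

The two neurons at the sign change of family $i$ impose $u_i,u_i'\ge0$. By Preliminary~\ref{pre:sys}, for small $\varepsilon$ these inequalities define a polytope equivalent to $Q\times[0,1]^{d-m}$. On it, all other neurons have their prescribed signs strictly. So it equals $P_s$, and its type survives small changes of all parameters.

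\emph{Other polytopes.} All $u_i$ are bounded, so each pre-activation in the last layer is at most $C-\|x\|_\infty$ for some $C$. A change of parameters alters it by at most $\delta(1+\|x\|_\infty)$, where $\delta\to0$ with the size of the change. Hence, for all small changes, the last layer is negative outside a fixed closed ball. At most $2^N$ sign vectors occur there, where $N$ is the number of neurons in the first $L-1$ layers.

By compactness, a set $P_s$ that misses the ball still misses it after a small change. Before the change, the pre-activations in each family are strictly ordered. Counting the barrier neurons with the families of the first layer, we find at most
\[
(2n+4)^D(2n'+2)^{d-m}+2^N
\]
nonempty $P_s$ in total. Choose $n$ large, then $n'$ large, then $\varepsilon$ small, and finally a small neighborhood of the parameters. Almost every point of this neighborhood is in general position.
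\end{proof}

\subsection{Polygons}

An affine function \emph{cuts} a vertex of a polygon if it is negative there and positive at all other vertices.

\begin{prop}\label{prop:polygon}
For $d\ge3$ and $L\ge2$, some nondegenerate $(d,L)$-admissible system defines a polygon with $2d+2(d-2)(L-2)$ sides, one for each inequality.
\end{prop}

\begin{proof}
Level $1$ consists of the opposite sides of a regular $2d$-gon. At each later level, choose $2(d-2)$ distinct vertices. For each of them take an affine function that is nonnegative on the current polygon and vanishes there only at that vertex. Pair these functions arbitrarily and subtract a small constant from each. The sum of each pair stays positive, and each function adds one side.
\end{proof}

\subsection{Many Faces of a Given Codimension}

For $1\le J<d/2$ define
\begin{equation}\label{eq:V}
\Psi_J(x)=\sum_{n}\prod_{q=1}^J\frac{x_q^{n_q}}{n_q!},\qquad
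V_{d,J}=\max_{\substack{\beta_q\ge0\\ \beta_1+\dots+\beta_J=1}}\Psi_J\big(2(d-2)\beta_1,\,2(d-4)\beta_2,\dots,2(d-2J)\beta_J\big).
\end{equation}
The sum is over nonnegative integers with $n_1+\dots+n_J=J$ and $n_1+\dots+n_r\le r$ for all $r$. Up to the order of its variables, $\Psi_J$ is the volume polynomial of Pitman and Stanley \cite{pitman}.

\begin{prop}\label{prop:many}
For large $L$, some nondegenerate $(d,L)$-admissible system defines a $2J$-dimensional polytope with at least $V_{d,J}L^J-O(L^{J-1})$ faces of codimension $J$.
\end{prop}

\begin{proof}
Let $\beta$ attain the maximum in \eqref{eq:V}. Choose $0=j_1\le j_2\le\dots\le j_L=J$ so that each value $q\ge1$ occurs $\beta_qL+O(1)$ times. We use coordinates $c_1,\dots,c_{2J}$.

For $2j_l<r\le2j_{l+1}$, level $l$ contains the pair $0\le c_r\le1$ if $r$ is even, and the pair $-1\le c_r\le1$ if $r$ is odd. It also contains $d-2j_{l+1}$ \emph{polynomial pairs} of \emph{phase} $j_l$. Number all polynomial pairs $i=1,2,\dots$ in order of level, and let $q(i)$ be the phase of pair $i$. For a large number $\tau$, put $t_i=\tau^i$ and let pair $i$ be
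\[
g_i^\pm(c)=1+\sum_{r=1}^{2q(i)}c_r(\pm t_i)^r\ge0 .
\]
Then $m_l=2j_l$. Moreover, $g_i^++g_i^-$ is $2$ plus a nonnegative combination of even coordinates from lower levels. So the system is admissible.

Take $i_1<\dots<i_J$ with $q(i_r)\ge r$ for all $r$, and take any signs $\sigma_1,\dots,\sigma_J$. We find a witness for the functions $g_{i_r}^{\sigma_r}$. Put $c_0=1$ and
\[
c_{2r}=(t_{i_1}\cdots t_{i_r})^{-2},\qquad c_{2r-1}=-2\sigma_r\eta_r\,c_{2r-2}/t_{i_r},\qquad \eta_r\in[\tfrac12,2].
\]
The coordinate bounds hold strictly. Fix $i$ and write $E_r=c_{2r}t_i^{2r}$, so that $E_r/E_{r-1}=(t_i/t_{i_r})^2$. For $r\le q(i)$, the terms of degrees $2r$ and $2r-1$ in $g_i^\pm$ are $E_r$ and $\mp2\sigma_r\eta_r\sqrt{E_{r-1}E_r}$.

Suppose $i$ is not a chosen index, and let $r$ be the number of chosen indices below $i$. Then $r\le q(i)$, so the term $E_r$ is present. Every other term is $O(E_r/\tau)$, and hence $g_i^\pm>0$.

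Suppose $i=i_r$. Then $E_{r-1}=E_r$, and
\[
g_i^\pm/E_r=2\mp2\sigma_r\eta_r+O(1/\tau),
\]
where the error is an affine function of $\eta$ with coefficients $O(1/\tau)$. So the $J$ equations $g_{i_r}^{\sigma_r}=0$ form a nonsingular linear system in $\eta$, with solution $\eta_r=1+O(1/\tau)$. At this solution $g_{i_r}^{-\sigma_r}>0$, and we have a witness.

There are $N_q=(d-2q)\beta_qL+O(1)$ polynomial pairs of phase $q$. The number of choices of indices and signs is therefore
\[
\sum_n\prod_q2^{n_q}\binom{N_q}{n_q}=V_{d,J}L^J+O(L^{J-1}),
\]
with $n$ as in \eqref{eq:V}. A small generic change of the constant terms makes the system nondegenerate and keeps all these faces.
\end{proof}

\subsection{Five Inputs}

The coordinate bounds in the last proof waste a few pairs. For $d=5$ we can avoid all waste.

\begin{prop}\label{prop:five}
Let $p,q\ge1$, $L=p+q+1$ and $n=6p+4$. Some nondegenerate $(5,L)$-admissible system defines a $4$-polytope with $n+2(q+2)$ facets and at least $n+2n(q+2)+4\binom{q+2}{2}$ faces of codimension two.
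\end{prop}

\begin{proof}
Levels $1,\dots,p$ define an $n$-gon $Q_0$ by Proposition~\ref{prop:polygon}. We add three pairs at level $p+1$, raising the dimension to four, and one pair at each of the remaining $q-1$ levels. Two sides of $Q_0$ are called \emph{compatible} if they are consecutive. Any other two functions are called compatible unless they form a pair. It suffices to find a witness for every two compatible functions, and then to perturb the constant terms generically.

We maintain the following property of the newest pair $F,F'$ and the other functions $r_1,\dots,r_N$.

\smallskip
$(*)$ On some plane $\Lambda\subset\{F=0\}$, the functions $r_1,\dots,r_N$ define an $N$-gon $\Pi$. The sum $F+F'$ is a positive combination of two functions $r_a,r_b$ that are consecutive sides of $\Pi$. Every two compatible functions, except $\{r_a,r_b\}$, have a witness.
\smallskip

Write $\Lambda=\{F=w=0\}$ with $w$ affine. To \emph{open} the pair is to replace $F'$ by $F'+\nu$ for a small $\nu>0$. This makes the pair satisfy (ii) and preserves the existence of the old witnesses. It also gives $\{r_a,r_b\}$ the witness $r_a=r_b=w=0$, $F=\nu/2$.

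\emph{Level $p+1$.} Let $v_1,\dots,v_n$ be the vertices of $Q_0$ in order, and let $e_i$ be the function defining the side $v_iv_{i+1}$. Choose affine functions on the plane as follows:
\begin{itemize}
\item $\xi_0$ cuts $v_7$, and $|\xi_0|<1/2$ on $Q_0$;
\item $\xi_1$ has values $-1,1,-1$ at $v_1,v_2,v_3$;
\item $\xi_2$ cuts $v_4$, and has values $3,-1$ at $v_3,v_4$;
\item $\xi_3$ has values $-1$ and $1-\xi_0(v_4)/2$ at $v_3$ and $v_4$.
\end{itemize}
Take $\mu$ large and then $\eta>0$ small. Put
\begin{gather*}
b_1'=\eta\xi_0,\qquad b_2'=\mu e_3+\eta\xi_3,\qquad b_1=b_2'+\eta\xi_2,\qquad b_2=b_1'+e_1+\eta\xi_1,\\
\alpha_1=b_1+b_1',\qquad\alpha_2=b_2+b_2',\qquad\alpha_3=e_1+e_2,\qquad\ell=b_1+b_2 .
\end{gather*}
Evaluation at the vertices shows that $\alpha_1,\alpha_2>0$ and $0<\ell<\alpha_1+\alpha_2+\alpha_3$ on $Q_0$, and that $\alpha_3$ vanishes on $Q_0$ only at $v_2$. It also gives the following table.
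\[
\begin{array}{l|c||l|c}
\text{function}&\text{cuts}&\text{function}&\text{cuts}\\\hline
\ell-\alpha_1=e_1+\eta\xi_1&v_1&\alpha_2+\alpha_3-\ell=e_1+e_2-\eta\xi_2&v_2\\
\ell-\alpha_2=\eta\xi_2&v_4&\alpha_1+\alpha_3-\ell=e_2-\eta\xi_1&v_2\\
\ell-\alpha_3=\mu e_3-e_2+\eta\sum_i\xi_i&v_4&\alpha_1+\alpha_2-\ell=\mu e_3+\eta(\xi_0+\xi_3)&v_3
\end{array}
\]
On the $4$-dimensional space $\{(x,y)\in\R^2\times\R^3:y_1+y_2+y_3=\ell(x)\}$, add the three pairs $0\le y_i\le\alpha_i(x)$. With $\{i,j,k\}=\{1,2,3\}$, witnesses lie over the following points $x$.
\begin{itemize}
\item For consecutive sides of $Q_0$: their common vertex, unless it is $v_2$.
\item For a side together with $y_i=0$, or with $y_i=\alpha_i$: a point inside that side with $\ell<\alpha_j+\alpha_k$, or with $\ell>\alpha_i$, respectively.
\item For $y_j=y_k=0$, or for $y_j=\alpha_j$ and $y_k=\alpha_k$: an interior point with $\ell<\alpha_i$, or with $\ell>\alpha_j+\alpha_k$, respectively.
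\item For $y_j=0$ and $y_k=\alpha_k$: an interior point near $v_7$, where all six functions of the table are positive.
\end{itemize}
Take $F=y_3$, $F'=\alpha_3-y_3$ and $\Lambda=\{y=(b_1(x),b_2(x),0)\}$. On $\Lambda$ the other four new functions are $b_1,b_1',b_2,b_2'$. They cut $v_4,v_7,v_1,v_3$, respectively. The side $v_3v_4$ survives, because $b_1$ and $b_2'$ are positive at $(v_3+3v_4)/4$. So we get an $(n+4)$-gon in which $e_1,e_2$ are consecutive, and $(*)$ holds.

\emph{Later levels.} Assume $(*)$. Choose a vertex of $\Pi$ other than $r_a=r_b=0$, a side $r_c$ at this vertex, and an affine function $\zeta$ whose restriction to $\Lambda$ cuts it. Take $\delta>0$ small and then $\gamma>0$ small. Open the pair $F,F'$ with $\nu=\gamma^2$, and add the pair
\[
G=F+\delta w,\qquad G'=F-\delta w+\gamma r_c .
\]
Old witnesses at which $F>0$ persist, after a small move if they involve $F'$. Both $G$ and $G'$ are positive at the new witness for $\{r_a,r_b\}$. As $\gamma\to0$, the three planes
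\[
\Lambda_1=\{G=0,\ F=\gamma\zeta\},\qquad\Lambda_2=\{G'=0,\ F=\gamma\zeta\},\qquad\Lambda_3=\{F=0,\ G=G'\}
\]
tend to $\Lambda$. So the $r_i$ define an $N$-gon on each of them.

On $\Lambda_3$ we have $G=G'=\gamma r_c/2$. Hence the midpoints of the sides are witnesses for $\{F,r_i\}$ with $i\ne c$.

On $\Lambda_1$ and $\Lambda_2$, the function $F$ cuts the chosen vertex. The function $F'+\gamma^2=(F+F')-\gamma\zeta+\gamma^2$ cuts a corner of size $O(\gamma)$ at $r_a=r_b=0$. This gives two $(N+2)$-gons in which $F$ and $r_c$ are consecutive. Since $G+G'=2F+\gamma r_c$ is positive at the midpoints of their sides, these midpoints are witnesses for $G$, and for $G'$, together with each older function.

Thus $(*)$ holds for $G,G'$ with the plane $\Lambda_1$. After the last level, open the newest pair.
\end{proof}

\section{Average Face Numbers Are Polynomial in the Depth}

One layer is described by one of $d+1$ linear operators. For $0\le a\le d$ and a polynomial $h$, write $h(t)/(1-t)^a=\sum_i\tilde h_it^i$ and put
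\[
T_ah=(1+t)^a\sum_{i=0}^{d-a}\tilde h_{\min\{i,\,d-a-i\}}\,t^i .
\]
Each $T_a$ preserves the coefficientwise order. Define
\begin{gather*}
\mathcal H(d,L)=\big\{T_{a_L}\cdots T_{a_2}(1+t)^d:\ 0\le a_2,\dots,a_L\le d\big\},\\
\varphi_k(h)=\sum_i\binom{d-i}{k}h_i,\qquad U_k(d,L)=\max_{h\in\mathcal H(d,L)}\varphi_k(h).
\end{gather*}

\begin{thm}[Upper Bound]\label{thm:upper}
Consider a ReLU network in general position with $d$ inputs and $L$ hidden layers of arbitrary widths, possibly with skip connections. The average of $h(P)$ over its polytopes is at most some convex combination of the polynomials in $\mathcal H(d,L)$. Consequently, for every $k$,
\[
M_k(d,L)\le U_k(d,L).
\]
\end{thm}

\begin{thm}[Sharp Growth Rate]\label{thm:growth}
Let $d\ge3$, $0\le k<d$ and $J=\min\{d-k,\lfloor(d-1)/2\rfloor\}$. Both $M_k(d,L)$ and $U_k(d,L)$ equal $C_{d,k}L^J+O(L^{J-1})$, where
\[
C_{d,k}=V_{d,J}\sum_{b=0}^{d-2J}\binom{d-2J}{b}\binom{J+b}{k}.
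\]
\end{thm}

Thus $C_{d,k}=V_{d,d-k}$ for $k>d/2$, and $C_{d,0}=2^{d-2J}V_{d,J}$. The first two values in \eqref{eq:V} are
\[
V_{d,1}=2(d-2),\qquad V_{d,2}=\frac{2(d-2)^2(d-4)}{d}.
\]

\begin{thm}[Exact Values]\label{thm:exact}
Let $d\ge3$ and $L\ge2$. If $d\le5$ or $k=d-1$, then $M_k(d,L)=U_k(d,L)$. For $d=5$, this value is the maximum of $\varphi_k(h)$ over integers $p\ge1$, $q\ge0$ with $p+q=L-1$, where
\begin{equation}\label{eq:five}
h_0=h_5=1,\qquad h_1=h_4=5+6p+2q,\qquad h_2=h_3=10+18p+10q+12pq+2q^2 .
\end{equation}
\end{thm}

Table~\ref{tab} lists the values for vertices. The lower bounds in both theorems come from Lemma~\ref{lem:rep}, so removing a null set of parameters does not change them. In particular, the bound $2d$ of \cite{gaines} fails for every $d\ge3$.

\begin{table}[h]
\centering
\caption{The supremum $M_0(d,L)$ of the average number of vertices.}\label{tab}
\begin{tabular}{c|cccc|c}
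\hline
&$L=2$&$L=3$&$L=4$&$L=5$&general $L$\\\hline
$d=3$&12&16&20&24&$4L+4$\\
$d=4$&32&48&64&80&$16L$\\
$d=5$&80&132&204&288&$\max_{p+q=L-1}(32+48p+24q+24pq+4q^2)$\\\hline
\end{tabular}
\end{table}

\section{Theoretical Analysis}

\textbf{Geometric idea.} Near the common zero set of $a$ neurons, a layer can create many thin regions. Each is the product of an $a$-cube and a section of an older polytope, and $T_a$ describes this product when the section has as many faces as possible. The zero set may visit only the most complicated older polytopes, so a bound on their overall average does not suffice for an induction. We therefore prove the bound for all families of the following kind.

\begin{definition}[Closed families]\normalfont
A \emph{closed family of depth $l$} assigns a subcomplex $K_s\subseteq\Delta(P_s)$ to each sign vector $s$ of the first $l$ layers. The subcomplex may be void, and is void if $P_s=\emptyset$. We require that $\sigma\in K_s$ implies $\sigma\in K_{s'}$ whenever $s'$ differs from $s$ only on $\sigma$. Let $|K|$ be the number of non-void $K_s$, and put $H(K)=\sum_sH(K_s,\R^d)$.
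\end{definition}

The full family $K_s=\Delta(P_s)$ is closed, because a point of $P_s$ at which the neurons of $\sigma$ vanish also lies in $P_{s'}$.

\subsection{Sections and Standard Monomials}

\begin{lem}[Sections]\label{lem:section}
Let $W\subseteq\R^d$ have codimension $a$. Let $Q$ be defined on a translate of $W$ by affine functions on $\R^d$ whose restrictions form a nondegenerate system. Every subcomplex $\Gamma\subseteq\Delta(Q)$ satisfies
\[
(1+t)^aH(\Gamma,W)\le T_aH(\Gamma,\R^d).
\]
\end{lem}

\begin{proof}
Put $m=d-a$. Intersect $Q$ with a large generic simplex whose interior meets every face of $Q$. We obtain a simple polytope $\hat Q$ with $\Gamma\subseteq\Delta(\hat Q)$, so $A=A(\Gamma,W)$ is a quotient of $A(\Delta(\hat Q),W)$. Hence $A$ vanishes above degree $m$. The surjectivity in (F2) passes to quotients, which gives $\dim A_{m-i}\le\dim A_i$ for $i\le m/2$.

The ring $A(\Gamma,\R^d)$ is the quotient of $A$ by $a$ linear forms. Lifts of a homogeneous basis of this quotient generate $A$ as a module over the polynomial ring in these forms. Hence $H(\Gamma,W)\le H(\Gamma,\R^d)/(1-t)^a$. The two estimates together give the claim.
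\end{proof}

For a set $S$ of vertices, let $\st_\Gamma S=\{\sigma:\sigma\cup S\in\Gamma\}$. Let $\lk_\Gamma S$ consist of those members of $\st_\Gamma S$ that are disjoint from $S$. Both complexes are void if $S\notin\Gamma$.

\begin{lem}[Links]\label{lem:link}
Suppose that for each $S\in\Gamma$, the forms $\langle w_j,\cdot\rangle$, $j\in S$, are independent on $W$. Put $W_S=W\cap\bigcap_{j\in S}w_j^\perp$. Then
\[
H(\st_\Gamma S,W)=H(\lk_\Gamma S,W_S),\qquad
H(\Gamma,W)\le H(\Gamma\setminus j,W)+t\,H(\lk_\Gamma j,W_{\{j\}}).
\]
\end{lem}

\begin{proof}
For the equality we may assume $S\in\Gamma$. Then $\R[\st_\Gamma S]=\R[\lk_\Gamma S][X_j:j\in S]$. Choose vectors $v_j\in W$ dual to the $w_j$, $j\in S$. The relations $\theta_{v_j}$ eliminate the variables $X_j$, and the remaining relations are the $\theta_v$ with $v\in W_S$.

For the inequality, multiplication by $X_j$ gives an exact sequence $\R[\st_\Gamma j](-1)\to\R[\Gamma]\to\R[\Gamma\setminus j]\to0$. It remains exact modulo the $\theta_v$.
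\end{proof}

Let $E$ be a finite set of integers, and order its subsets $S$ by the value of $\sum_{j\in S}2^j$. For $e\in\{\pm1\}^E$ write $e^S=\prod_{j\in S}e_j$. For $Y\subseteq\{\pm1\}^E$, let $\std Y$ be the family of sets $S$ such that the function $e^S$ on $Y$ is not in the span of the $e^{S'}$ with $S'<S$. The next lemma collects standard properties (see \cite{anstee}).

\begin{lem}\label{lem:std}
We have $|\std Y|=|Y|$. The family $\std Y$ increases with $Y$ and is closed under taking subsets. If $Y$ is invariant under flipping coordinate $j$, then $S\in\std Y$ implies $S\cup\{j\}\in\std Y$.
\end{lem}

\begin{proof}
The $e^S$ with $S\in\std Y$ form a basis of the functions on $Y$, and a relation on $Y$ holds on every subset of $Y$. This gives the first two claims. Let $j\notin S$. Multiplying a relation with leading term $e^S$ by $e_j$ gives a relation with leading term $e^{S\cup\{j\}}$, which proves closure under subsets. Conversely, let $Y$ be invariant under the flip, and take a relation with leading term $e^{S\cup\{j\}}$. Its part that is odd in $e_j$ is again a relation. Dividing this part by $e_j$ gives a relation with leading term $e^S$.
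\end{proof}

\subsection{Removing One Layer}

\begin{lem}[Layer Inequality]\label{lem:layer}
Let $K$ be a closed family of depth $l\ge1$, and let $E$ be the set of neurons in layer $l$. There are closed families $K^S$ of depth $l-1$, indexed by the sets $S\subseteq E$ with $|S|\le d$, such that
\[
\sum_S|K^S|=|K|\qquad\text{and}\qquad H(K)\le\sum_ST_{|S|}H(K^S).
\]
If $l=1$, then moreover $H(K)\le|K|(1+t)^d$.
\end{lem}

\begin{proof}
Write sign vectors as $(p,e)$, where $p$ belongs to the first $l-1$ layers and $e\in\{\pm1\}^E$. Below, $\sigma$ denotes a set of neurons of the first $l-1$ layers, and $R,S$ denote subsets of $E$. For any set $\pi$ of neurons, put $Y_p(\pi)=\{e:\pi\in K_{(p,e)}\}$. Define
\[
K_p^S=\{\sigma:\ S\in\std Y_p(\sigma)\}.
\]
By Lemma~\ref{lem:std}, this is a subcomplex of $\Delta(P_p)$. The family $K^S$ is closed, because $Y_p(\sigma)$ does not change when $p$ is changed on $\sigma$. Also,
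\[
\sum_S|K^S|=\sum_p|\std Y_p(\emptyset)|=\sum_p|Y_p(\emptyset)|=|K|.
\]

Fix $p$. It determines the frozen pre-activations of all neurons in the first $l$ layers. We denote them by $z_i$ and their gradients by $w_i$. Put $W_S=\bigcap_{j\in S}w_j^\perp$.

\emph{Step 1: $K_p^S$ lives on a section.} Let $\sigma\in K_p^S$, and let $G$ be the corresponding face of $P_p$. We claim that the $z_j$, $j\in S$, have a common zero in $G$.

If not, the polyhedron $(z_j)_{j\in S}(G)$ misses the origin. So $\sum_{j\in R}\lambda_jz_j>0$ on $G$ for some $R\subseteq S$ and some nonzero numbers $\lambda_j$. For each $e\in Y_p(\sigma)$, some point of $G$ satisfies $e_jz_j\ge0$ for all $j\in E$. Hence $e_j=\operatorname{sgn}\lambda_j$ for some $j\in R$. The polynomial $\prod_{j\in R}(e_j-\operatorname{sgn}\lambda_j)$ therefore vanishes on $Y_p(\sigma)$. So $R\notin\std Y_p(\sigma)$, which contradicts closure under subsets.

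Suppose that $K_p^S$ is not void. By the claim and general position, the $w_j$ with $j\in S$ are independent, so $|S|\le d$. Moreover, the section $Q=P_p\cap\{z_j=0,\ j\in S\}$ is given by a nondegenerate system on a translate of $W_S$, and $K_p^S\subseteq\Delta(Q)$.

By Lemma~\ref{lem:std},
\[
\Sigma=\{\sigma\cup R:\ \sigma\in K_p^R\}
\]
is a simplicial complex. By the claim, each of its faces has independent gradients.

\emph{Step 2: a filtration.} Let $\mathcal B=\R[X_i]$, with one variable for each neuron in the first $l$ layers. Consider the graded $\mathcal B$-module
\[
\mathcal M=\bigoplus_{e\in\{\pm1\}^E}\R[K_{(p,e)}].
\]
The forms $\theta_v$ do not depend on $e$. So the quotient of $\mathcal M$ by all of them has Hilbert series $\sum_eH(K_{(p,e)},\R^d)$.

The elements $m_S=(e^S)_e$ have degree zero and generate $\mathcal M$. Let $\mathcal M_{\le S}$ and $\mathcal M_{<S}$ be generated by the $m_{S'}$ with $S'\le S$ and with $S'<S$, respectively. Then $\mathcal M_{\le S}/\mathcal M_{<S}$ is generated by $m_S$.

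Let $\pi=\sigma\cup R$. The monomial $X^\pi$ kills all summands with $e\notin Y_p(\pi)$. Hence $X^\pi m_S\in\mathcal M_{<S}$ unless $S\in\std Y_p(\pi)$. Since $K$ is closed, $Y_p(\pi)$ is invariant under flipping coordinates in $R$. So if $S\in\std Y_p(\pi)$, Lemma~\ref{lem:std} gives
\[
S\cup R\in\std Y_p(\pi)\subseteq\std Y_p(\sigma),
\]
which means $\pi\in\st_\Sigma S$. We conclude that $\mathcal M_{\le S}/\mathcal M_{<S}$ is a quotient of $\R[\st_\Sigma S]$.

Reduction modulo the $\theta_v$ is right exact. Together with Lemma~\ref{lem:link}, this yields
\[
\sum_eH(K_{(p,e)},\R^d)\le\sum_SH(\st_\Sigma S,\R^d)=\sum_SH(\lk_\Sigma S,W_S).
\]

\emph{Step 3: removing the vertices in $E$.} Apply the inequality of Lemma~\ref{lem:link} to $\lk_\Sigma S$, once for each element of $E\setminus S$ in turn. Taking the link at the elements of $R\setminus S$ and deleting the others leaves $K_p^R$. Hence
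\[
H(\lk_\Sigma S,W_S)\le\sum_{R\supseteq S}t^{|R|-|S|}H(K_p^R,W_R).
\]
Summing over $S$ gives
\begin{equation}\label{eq:key}
\sum_eH(K_{(p,e)},\R^d)\le\sum_R(1+t)^{|R|}H(K_p^R,W_R).
\end{equation}
By Step 1 and Lemma~\ref{lem:section}, each nonzero term on the right is at most $T_{|R|}H(K_p^R,\R^d)$. Summing over $p$ proves the main inequality.

If $l=1$, each non-void $K_p^R$ is $\{\emptyset\}$, with Hilbert series $1$. Then \eqref{eq:key} has $|K|$ nonzero terms on the right, each at most $(1+t)^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We claim that for every closed family $K$ of depth $l$ with $|K|>0$, the polynomial $H(K)/|K|$ is at most a convex combination of $\mathcal H(d,l)$. For $l=1$ this is the last statement of Lemma~\ref{lem:layer}. For $l>1$, the same lemma gives
\[
\frac{H(K)}{|K|}\le\sum_{S:\,|K^S|>0}\frac{|K^S|}{|K|}\,T_{|S|}\Big(\frac{H(K^S)}{|K^S|}\Big).
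\]
The weights sum to one, and each $T_a$ is linear and preserves the order. So the claim follows by induction. Apply it to the full family of depth $L$, and use $f_k(P)\le\varphi_k(h(P))$ from (F1).
\end{proof}

\subsection{Sharpness}

Every $h\in\mathcal H(d,L)$ satisfies
\begin{equation}\label{eq:sym}
h_0=1,\qquad h_i=h_{d-i},\qquad h(-1)=0.
\end{equation}
Indeed, for $a\ge1$ these properties of $T_ah$ are visible in its definition, and $T_0$ fixes every polynomial with $h_i=h_{d-i}$.

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Note that $C_{d,k}=V_{d,J}\,\varphi_k\big(t^J(1+t)^{d-2J}\big)$.

\emph{Upper bound.} Let $h^{(1)}=(1+t)^d$ and $h^{(l)}=T_{a_l}h^{(l-1)}$, and put $j_l=\lfloor(d-a_l)/2\rfloor$. If $1\le i\le j_l$, then $h^{(l)}_i$ is the coefficient of $t^i$ in $h^{(l-1)}\cdot\big(\frac{1+t}{1-t}\big)^{a_l}$. Thus
\[
h_i^{(l)}=h_i^{(l-1)}+2a_lh_{i-1}^{(l-1)}+O\Big(\sum_{r\le i-2}h_r^{(l-1)}\Big).
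\]
If $i>j_l$, then $h_i^{(l)}=O\big(\sum_{r\le i-1}h_r^{(l-1)}\big)$.

Define $y_0^{(l)}=1$. For $i\ge1$ put $y_i^{(1)}=0$ and
\[
y_i^{(l)}=\begin{cases}y_i^{(l-1)}+2a_ly_{i-1}^{(l-1)},&i\le j_l,\\0,&i>j_l.\end{cases}
\]
Induction on $i$ gives $h_i^{(l)}=O(L^i)$ and $h_i^{(l)}=y_i^{(l)}+O(L^{i-1})$, uniformly in $l\le L$ and in the $a_l$. Unfolding the recursion, we get
\[
y_J^{(L)}=\sum\prod_{r=1}^J2a_{l_r},
\]
where the sum is over $2\le l_1<\dots<l_J\le L$ such that $j_l\ge r$ for all $r$ and all $l\ge l_r$.

For $r\le J$, let $\lambda_r$ be the last $l$ with $j_l<r$, or $1$ if there is none. Put $\lambda_{J+1}=L$. Then $\lambda_1\le\dots\le\lambda_{J+1}$, and the condition on the sum says that $l_r>\lambda_r$ for all $r$. Let $n_q$ count the $l_r$ in $(\lambda_q,\lambda_{q+1}]$. These numbers satisfy the constraints in \eqref{eq:V}. On the $q$th interval we have $a_l\le d-2q$. Therefore
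\[
y_J^{(L)}\le\Psi_J\big(2(d-2)(\lambda_2-\lambda_1),\dots,2(d-2J)(\lambda_{J+1}-\lambda_J)\big)\le V_{d,J}L^J .
\]
So $h=h^{(L)}$ satisfies $h_J\le V_{d,J}L^J+O(L^{J-1})$, and $h_i=O(L^{J-1})$ for $i<J$.

If $J=d-k$, then $\varphi_k(h)=h_J+O(L^{J-1})$ and $C_{d,k}=V_{d,J}$. Otherwise $d-2J\in\{1,2\}$, and \eqref{eq:sym} gives $h=h_J\,t^J(1+t)^{d-2J}+O(L^{J-1})$ coefficientwise. In both cases $U_k(d,L)\le C_{d,k}L^J+O(L^{J-1})$.

\emph{Lower bound.} Let $Q$ be the polytope of Proposition~\ref{prop:many}. It has $O(L)$ facets, hence $O(L^i)$ faces of codimension $i$. By (F1), $h_i(Q)=O(L^i)$, and therefore $h_J(Q)\ge V_{d,J}L^J-O(L^{J-1})$. Since
\[
h\big(Q\times[0,1]^{d-2J}\big)=(1+t)^{d-2J}h(Q)\ge h_J(Q)\,t^J(1+t)^{d-2J},
\]
Lemma~\ref{lem:rep} gives $M_k(d,L)\ge C_{d,k}L^J-O(L^{J-1})$. Theorem~\ref{thm:upper} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
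The operator $T_a$ replaces $h_1$ by $h_1+2a$ if $a\le d-2$, and by $d$ otherwise. So the largest $h_1$ in $\mathcal H(d,L)$ is $d+2(d-2)(L-1)$. It is attained by $T_{d-2}^{L-1}(1+t)^d$. This is the $h$-polynomial of the product of a $(d-2)$-cube with the polygon of Proposition~\ref{prop:polygon}. Since $\varphi_{d-1}(h)=d+h_1$, Lemma~\ref{lem:rep} settles $k=d-1$. It also settles $d=3,4$, because there \eqref{eq:sym} expresses every coefficient as a nondecreasing function of $h_1$.

Let $d=5$. The operators $T_0,\dots,T_5$ send $(h_1,h_2)$ to
\[
(h_1,h_2),\quad(h_1+2,\,h_2+2h_1+2),\quad(h_1+4,\,3h_1+7),\quad(h_1+6,\,3h_1+13),\quad(5,10),\quad(5,10).
\]
Thus $T_1$ dominates $T_0$, and $T_3$ dominates $T_2,T_4,T_5$. At the starting point $(5,10)$, the operator $T_3$ also dominates $T_1$. The output of $T_3$ depends only on $h_1$, so every operator applied before a $T_3$ may be replaced by $T_3$.

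Hence it suffices to consider $T_1^qT_3^p(1+t)^5$ with $p\ge1$, and its coefficients are \eqref{eq:five}. The case $q=0$ was realized above. For $q\ge1$, take the product of the polytope of Proposition~\ref{prop:five} with an interval. With $n=6p+4$, it has
\[
f_4=n+2(q+3),\qquad f_3\ge n+2n(q+3)+4\binom{q+3}{2}.
\]
Its numbers $h_1=f_4-5$ and $h_2=f_3-4f_4+10$ are therefore at least those in \eqref{eq:five}, and $h_i=h_{5-i}$ by (F2). Lemma~\ref{lem:rep} finishes the proof.
\end{proof}

\textbf{Remark 1. A bounding box.} In \cite{fan} the input space is $[-B,B]^d$, and faces on its boundary are counted. Add the inequalities of the box to each system, and assume that the feasible systems are nondegenerate. These inequalities have no sign to flip, and the main inequality of Lemma~\ref{lem:layer} holds with the same proof. The induction now ends at depth $0$ with a subcomplex of the complex of the box, for which $H\le(1+t)^d$. This gives the bound $U_k(d,L+1)$. The good polytopes of Lemma~\ref{lem:rep} lie inside the box for small $\varepsilon$. So Theorem~\ref{thm:growth} holds in this convention too, with the same constant.

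\textbf{Remark 2. Zero biases.} Zero biases do not restore a depth-independent bound. Take a network from Lemma~\ref{lem:rep} and add an input $x_0$. Replace each bias $b$ by $bx_0$ in the first layer, and by $b|x_0|$ in later layers. Two extra neurons per layer supply $|x_0|$ and $|x_0|+\relu(-x_0)$. On $x_0>0$, the regions are the cones over the old ones.

By the barrier estimate, the last layer is negative where $x_0=0$ and $x\ne0$. Subtracting a large multiple of $\relu(-x_0)$ makes it negative on all of $x_0<0$. The number of regions in that half-space is then bounded independently of $n'$. So nearly all regions are cones over good polytopes, and the bound of \cite[Theorem 10]{fan} fails at large depth for four or more inputs.

\textbf{Remark 3. Low rank.} The neurons of a set $S$ that contributes in Lemma~\ref{lem:layer} have independent gradients. So in Theorem~\ref{thm:upper} one may restrict each $a_l$ to be at most the rank of the weight matrix of layer $l$. If the first weight matrix has rank $d_0$ and no later layer reads the input, every polytope is a product with $\R^{d-d_0}$. The bound for $k\ge d-d_0$ then becomes $U_{k-d+d_0}(d_0,L)$.

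\section{Conclusion}

We have bounded all average face numbers of the polytopes of a ReLU network in terms of its input dimension and depth. The bound has the optimal leading term for every $d\ge3$, and it is exact for three, four and five inputs. Two questions remain open. For $d\ge6$ and $k<d-1$, we do not know whether the lower-order terms of $U_k(d,L)$ are attained. We also do not know whether the bound holds without general position, where the polytopes need not be simple.

\end{document}
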